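\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Controlling the Capacity of Lipschitz-Constrained Neural Networks\\ by Regularizing Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz-constrained neural networks with learnable activation functions are trained with a penalty on the summed second-order total variation of these functions. The penalty was introduced to obtain simple splines. We show that it also controls generalization, with no help from the size of the network. Consider all networks whose linear layers and activation functions are 1-Lipschitz and whose penalty is at most $\tau$, with any depth, width, and input dimension. We prove that their Rademacher complexity on $M$ points of the unit ball is at most $\tau/\sqrt M$, up to logarithms. The exponents of $\tau$ and $M$ are both optimal. Without the Lipschitz constraint on the activation functions, the growth in $\tau$ is exponential. We deduce an architecture-free oracle inequality for the regularized training problem. We also show that all but $O(\tau/\varepsilon^2)$ neurons can be made affine at the cost of an error $\varepsilon$.
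\end{abstract}

\section{Introduction}

A \emph{1-Lip network} is a composition of 1-Lipschitz linear layers and 1-Lipschitz activation functions. Such networks are stable by design, and this stability is often given as a reason for them to generalize. In high dimensions, it is not enough. The entropy of the 1-Lipschitz functions is exponential in the dimension \citep{LB04}, and 1-Lip networks are now known to approximate all of them \citep{G26,MFS26}.

\citet{D22} learn the activation functions of a 1-Lip network together with its weights. Following \citet{U19}, they penalize the sum over all neurons of the second-order total variation $\TV$, and they prove that linear splines solve the resulting problem. Their penalty ignores the weights. It charges nothing for affine neurons and little for nearly affine ones. A fixed value of the penalty therefore allows for arbitrarily many orthonormal layers of any width, with every neuron nonlinear. We ask whether this value nevertheless bounds the number of samples needed for learning and, if so, at what rate.

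\paragraph{Capacity Bounds}
Spectral constraints alone do not give width-independent guarantees, even with one hidden layer \citep{VSS22}. The standard bounds hence involve a second norm of the weights \citep{BFT17,GRS18} or the number of neurons \citep{B22}. The recent bound of \citet{S26} is width-independent and covers all Lipschitz activation functions. For 1-Lip networks and accuracy $\varepsilon$, it requires $\varepsilon^{-4}\sum_\ell\|W_\ell\|_F^2\|W_{\ell+1}\|_F^2$ samples, up to logarithms. None of these quantities is bounded in terms of the penalty. For instance, $\|W_\ell\|_F^2$ is the width if $W_\ell$ is orthogonal.

One may instead regard a nearly affine neuron as a small residual branch. Bounds for deep residual networks \citep{EMW22,M23} rely on Gr\"onwall-type estimates, which are in general exponential in the total size of the branches. Any argument that ignores the Lipschitz constraint must lose this much. Indeed, the $J$-fold composition of $a\mapsto\max(a,(1+\tau/J)a)$ has penalty $\tau$, and its largest slope tends to $e^\tau$.

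\paragraph{Contribution}
Let $\tau$ be a bound on the penalty. Our results do not depend on the depth, the width, or the input dimension.

\medskip\noindent\textbf{1.\ Pruning:} Every network is within $\varepsilon$ of a 1-Lip network that has the same linear layers and only $O(\tau/\varepsilon^2)$ nonaffine neurons in total.

\medskip\noindent\textbf{2.\ Capacity:} Our main result is that the metric entropy of the whole class is at most $\tau^2/\varepsilon^2$, up to logarithms. The Rademacher complexity is thus at most linear in the penalty and decays at the parametric rate. An example shows that this is sharp up to a factor $\tau^{o(1)}$ and logarithms.

\medskip\noindent\textbf{3.\ Training:} Because the growth is linear, the penalty of \citet{D22} dominates the generalization gap for a regularization parameter that depends on the sample size only. This yields an oracle inequality for their training problem.

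\section{1-Lip Networks and Their Budget}

We consider networks with $N$ outputs of the form
\begin{equation}\label{eq:net}
f_\theta=\sigma_L\circ A_L\circ\cdots\circ\sigma_1\circ A_1,\qquad A_\ell(x)=W_\ell x+b_\ell,\qquad \|W_\ell\|\le1 .
\end{equation}
Each $\sigma_\ell$ acts component-wise through 1-Lipschitz functions $\sigma_{\ell,n}\colon\R\to\R$, any of which may be the identity. The parameter $\theta$ includes the architecture and the activation functions. Norms are Euclidean for vectors and spectral for matrices. All inputs lie in the unit ball. The letter $C$ denotes universal constants whose value may change from line to line.

\subsection{The Budget}

The regularizer of \citet{D22} is
\[
\TV(\theta)=\sum_{\ell,n}\TV(\sigma_{\ell,n}),
\]
where $\TV(\sigma)$ is the total variation of $\sigma'$. Our upper bounds only need the \emph{slope range} $\omega(\sigma)=\operatorname{ess\,sup}\sigma'-\operatorname{ess\,inf}\sigma'$, which satisfies $\omega(\sigma)\le\min(2,\TV(\sigma))$. We define the \emph{budget} and the associated class by
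\[
\Omega(\theta)=\sum_{\ell,n}\omega(\sigma_{\ell,n})\le\TV(\theta),\qquad
\F_\tau=\{f_\theta:\ \Omega(\theta)\le\tau,\ \|f_\theta(0)\|\le1\}.
\]
An affine neuron costs $0$, a ReLU costs $1$, and an absolute value costs $2$. A MaxMin or Householder pair is an absolute value and an identity up to orthogonal changes of basis. These activation functions are therefore covered at a cost of $2$ per pair.

It is convenient to evaluate a network one neuron at a time. Let $\Psi$ be the set of nondecreasing 1-Lipschitz functions $\psi\colon\R\to\R$ with $\psi(0)=0$.

\begin{proposition}\label{prop:normal}
Let $t_1,\dots,t_J$ be the slope ranges of the nonaffine neurons of \eqref{eq:net}, listed layer by layer. There are matrices $B_j$ and vectors $u_j,w_j$, all of norm at most one, and $\psi_j\in\Psi$ such that $f_\theta(x)=f_\theta(0)+B_{J+1}z_J$, where $z_0=x$ and
\begin{equation}\label{eq:normal}
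z_j=G_j(z_{j-1}),\qquad G_j(z)=B_jz-t_j\,\psi_j(\ip{w_j}{z})\,u_j .
\end{equation}
Each $G_j$ is 1-Lipschitz. If $t_j\le1/2$, then
\begin{equation}\label{eq:diss}
\|G_j(z)-G_j(z')\|^2\le\|z-z'\|^2-t_j\bigl|\psi_j(\ip{w_j}{z})-\psi_j(\ip{w_j}{z'})\bigr|^2 .
\end{equation}
Both properties of $G_j$ persist if $\psi_j$ is replaced by any element of $\Psi$, or $t_j$ by any number in $[0,1/2]$.
\end{proposition}

The proof is in Appendix~\ref{app:normal}. We call neuron $j$ \emph{soft} if $t_j\le1/2$ and \emph{hard} otherwise. Inequality \eqref{eq:diss} is a version of the usual descent inequality for averaged operators. For $z'=0$, it telescopes to
\begin{equation}\label{eq:energy}
\sum_{j\text{ soft}}t_j\,\psi_j(\ip{w_j}{z_{j-1}})^2\le\|x\|^2\le1 .
\end{equation}
Hence, the larger the budget spent on soft neurons, the smaller their nonlinear responses must be on average.

\subsection{Measures of Capacity}

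For a sample $x_1,\dots,x_M$, we write $\|g\|_M^2=\frac1M\sum_m\|g(x_m)\|^2$. The covering number $\mathcal N(\F,\varepsilon)$ is the least number of $\|\cdot\|_M$-balls of radius $\varepsilon$ that cover $\F$. For scalar classes, the Rademacher complexity is
\[
\Rad_M(\F)=\sup_{x_1,\dots,x_M}\E\sup_{f\in\F}\frac1M\sum_{m=1}^M\xi_mf(x_m).
\]
Here, the $\xi_m$ are independent uniform signs, and the sample ranges over unit balls of all dimensions.

\section{Capacity of 1-Lip Networks with a Given Budget}

\subsection{Pruning}

In their denoising experiments, \citet{D22} find that regularization makes most neurons affine at no cost in performance. Our first result shows that a network of this kind exists close to every network with a small budget. It is proven in Appendix~\ref{app:prune}.

\begin{proposition}\label{prop:prune}
Let $\theta$ be a 1-Lip network, $\mu$ a probability measure on the unit ball, and $0<\varepsilon\le1$. There is a 1-Lip network $\tilde\theta$ with the same linear layers and at most $16\,\Omega(\theta)/\varepsilon^2$ nonaffine neurons such that
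\[
\|f_{\tilde\theta}-f_\theta\|_{L_2(\mu)}\le\varepsilon,\qquad \TV(\tilde\theta)\le4\,\TV(\theta).
\]
\end{proposition}

\subsection{Entropy Theorem}

A network with $k$ nonaffine neurons can have of the order of $k^2$ couplings between them. Counting parameters after pruning therefore gives no better than $\tau^2/\varepsilon^4$ for the entropy, which corresponds to the slow rate $M^{-1/4}$. Our main result removes the extra factor $\varepsilon^{-2}$ and keeps the factor $\tau^2$.

\begin{theorem}\label{thm:main}
For all $\tau\ge1$, $0<\varepsilon\le1$, and every sample in the unit ball, it holds that
\begin{equation}\label{eq:entropy}
\log\mathcal N(\F_\tau,\varepsilon)\le C\,\frac{(\tau+N)^2}{\varepsilon^2}\,\log^3\frac{2(\tau+N)}{\varepsilon}.
\end{equation}
In particular, for scalar outputs,
\begin{equation}\label{eq:rad}
\Rad_M(\F_\tau)\le C\,\frac{\tau\log^{5/2}(2M)}{\sqrt M}.
\end{equation}
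\end{theorem}

\subsection{Methods}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. We simulate \eqref{eq:normal} by a random procedure and keep a short record from which the output can be read. Most neurons leave no trace in this record, and the weight matrices are never written down. There are three ingredients.

\begin{itemize}
\item \textbf{Sampling paid for by dissipation:} Neurons are sampled as in Maurey's method \citep{P81}. Centered errors add up in the square because all later steps are 1-Lipschitz, and \eqref{eq:energy} bounds their total variance. The closest earlier use of this idea is by \citet{S26}, who charges the variance of a sampled layer to the norm lost in a weight matrix. Our weights may be orthogonal, so that we use the norm lost in the activation functions.

\item \textbf{Multilevel description:} Each response is written as a telescoping sum of finer and finer approximations. The expensive fine terms are sampled rarely. \citet{DG24} use such an estimator for networks with one hidden layer.

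\item \textbf{Absorption:} The input of a neuron depends on all previously sampled responses, through coefficients that can have a large norm. Described naively, it costs an extra factor of $\tau$. We show with a potential function that these coefficients are large in only $O(\tau)$ directions over the whole run, and we record those directions as they appear. This step is what gives the sharp exponent.
\end{itemize}

\section{Consequences and Sharpness}

\subsection{Regularized Training}

Let $(x_m,y_m)$, $m=1,\dots,M$, be independent copies of a pair $(x,y)$ with $\|x\|\le1$. Assume that the loss $E(y,\cdot)\colon\R^N\to[0,\infty)$ is 1-Lipschitz with $E(y,0)\le1$. An example is $E(y,z)=\|y-z\|$ with $\|y\|\le1$. We denote the expected loss of $f_\theta$ by $\mathcal L(\theta)$ and its average loss on the sample by $\mathcal L_M(\theta)$.

Let $\Theta$ be any set of 1-Lip networks with $\|f_\theta(0)\|\le1$. Apart from this normalization of the output bias, the training problem of \citet{D22} is of the form
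\begin{equation}\label{eq:train}
\min_{\theta\in\Theta}\ \sum_{m=1}^ME\bigl(y_m,f_\theta(x_m)\bigr)+\lambda\,\TV(\theta).
\end{equation}

\begin{corollary}\label{cor:train}
Let $\alpha\in(0,1)$, $\kappa_M=C\log^{5/2}(2M)/\sqrt M$, and $r_M=\kappa_MN+3\sqrt{\log(1/\alpha)/M}$. With probability at least $1-\alpha$, all 1-Lip networks with $\|f_\theta(0)\|\le1$ satisfy
\begin{equation}\label{eq:gap}
|\mathcal L(\theta)-\mathcal L_M(\theta)|\le\kappa_M\,\Omega(\theta)+r_M .
\end{equation}
On this event, if $\lambda\ge M\kappa_M$, then every minimizer $\hat\theta$ of \eqref{eq:train} satisfies
\begin{equation}\label{eq:oracle}
\mathcal L(\hat\theta)\le\inf_{\theta\in\Theta}\Bigl(\mathcal L(\theta)+\frac{2\lambda}{M}\,\TV(\theta)\Bigr)+2r_M .
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:train}. The same $\lambda$ works for all architectures, and enlarging $\Theta$ can only improve \eqref{eq:oracle}.

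Theorem~\ref{thm:main} also applies to the estimation of Wasserstein-1 distances. Restrict the Kantorovich dual problem to $\F_\tau$, and replace each of the two distributions by $M$ samples. By symmetrization, the optimal value then changes by at most $4\Rad_M(\F_\tau)$ in expectation, whatever the dimension.

\subsection{Sharpness}

For one hidden layer and a linear scalar output, \eqref{eq:rad} can be improved. In that case,
\[
f(x)=f(0)+\ip{w}{x}+\sum_nc_nt_n\psi_n(\ip{w_n}{x}),\qquad \|w\|,\|c\|,\|w_n\|\le1 .
\]
We have $\sum_n|c_n|t_n\le(\sum_nt_n^2)^{1/2}\le\sqrt{2\tau}$, and $\pm\psi_n(\ip{w_n}{\cdot})\in\F_1$. By convexity, the complexity is at most $2/\sqrt M+\sqrt{2\tau}\,\Rad_M(\F_1)$. This square-root growth matches the lower bound of \citet[Theorem~1]{VSS22}. The next statement shows that it does not extend to deeper networks.

\begin{proposition}\label{prop:lower}
For all sufficiently large $\tau$ and all $M\ge1$, it holds that
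\begin{equation}\label{eq:lower}
\Rad_M(\F_\tau)\ge e^{-C\sqrt{\log\tau\,\log\log\tau}}\,\min\Bigl(1,\frac{\tau}{\sqrt M}\Bigr).
\end{equation}
The bound already holds for ReLU networks with two hidden layers and $\TV(\theta)\le\tau$. For any $t>0$, it also holds for the networks with $\TV(\theta)\le\tau$ in which every neuron has $\TV(\sigma_{\ell,n})\le t$.
\end{proposition}

The construction is in Appendix~\ref{app:lower}. It uses the classical local decoding of Reed--Muller codes along lines \citep[see][]{Y12}. By \eqref{eq:lower}, neither exponent in \eqref{eq:rad} can be improved.

The last sentence of Proposition~\ref{prop:lower} shows that it matters to sum the first powers of the $\TV(\sigma_{\ell,n})$. For $p>1$, take $\tau=\sqrt M$ and $t$ so small that $t^{p-1}\tau\le1$. It follows that the networks with $\sum_{\ell,n}\TV(\sigma_{\ell,n})^p\le1$ have complexity at least $M^{-o(1)}$.

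\section{Conclusion}

For 1-Lip networks, the total variation of the slopes of the activation functions is a measure of statistical size. A value $\tau$ corresponds to a Rademacher complexity of essentially $\tau/\sqrt M$, no matter how it is spread over layers and neurons. The regularizer that produces sparse splines is thus also a complexity penalty with the right homogeneity.

Our upper and lower bounds still differ by logarithms and by the subpolynomial factor in \eqref{eq:lower}. The constants are not meant for choosing $\lambda$ in practice. Finally, an activation function that is shared across a convolutional channel is charged once per pixel in our budget. We leave open how much of this cost can be saved by weight sharing.

\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(2017)]{BFT17} P.~Bartlett, D.~Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
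\bibitem[B\'ethune et~al.(2022)]{B22} L.~B\'ethune, T.~Boissin, M.~Serrurier, F.~Mamalet, C.~Friedrich, and A.~Gonz\'alez-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. \emph{NeurIPS}, 2022. arXiv:2104.05097.
\bibitem[Daniely and Granot(2024)]{DG24} A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024. arXiv:2211.09634.
\bibitem[Ducotterd et~al.(2022)]{D22} S.~Ducotterd, A.~Goujon, P.~Bohra, D.~Perdios, S.~Neumayer, and M.~Unser. Improving Lipschitz-constrained neural networks by learning activation functions. arXiv:2210.16222, 2022.
\bibitem[E et~al.(2022)]{EMW22} W.~E, C.~Ma, and L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constructive Approximation}, 55, 2022.
\bibitem[Golowich et~al.(2018)]{GRS18} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
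\bibitem[Goujon(2026)]{G26} A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem[von Luxburg and Bousquet(2004)]{LB04} U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{JMLR}, 5, 2004.
\bibitem[Marion(2023)]{M23} P.~Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.
\bibitem[Murari et~al.(2026)]{MFS26} D.~Murari, T.~Furuya, and C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem[Pisier(1981)]{P81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Shamir(2026)]{S26} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
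\bibitem[Unser(2019)]{U19} M.~Unser. A representer theorem for deep neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Vardi et~al.(2022)]{VSS22} G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
\bibitem[Vershynin(2018)]{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yekhanin(2012)]{Y12} S.~Yekhanin. Locally decodable codes. \emph{Foundations and Trends in Theoretical Computer Science}, 6, 2012.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:normal}}\label{app:normal}

Subtract from every signal in the network its value for the input $0$. This removes the biases and makes the affine neurons linear. Consider the $j$th nonaffine neuron, with activation function $\sigma$, and let $a_0$ be its pre-activation for the input $0$. Choose a sign $\varsigma$ such that $s=\operatorname{ess\,sup}(\varsigma\sigma')$ lies in $[0,1]$. Then $\varsigma\sigma'$ takes values in $[s-t_j,s]\subset[-1,1]$, so that
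\begin{equation}\label{eq:split}
\sigma(a_0+a)-\sigma(a_0)=\varsigma\bigl(sa-t_j\psi_j(a)\bigr)\quad\text{with }\psi_j\in\Psi .
\end{equation}
We apply the neurons of each layer one after the other. Let $P_j$ be the product of the linear maps that act after nonaffine neuron $j-1$ and before nonaffine neuron $j$, so that $\|P_j\|\le1$. If $e$ is the coordinate vector of neuron $j$, then \eqref{eq:normal} holds with
\[
w_j=P_j^Te,\qquad u_j=\varsigma e,\qquad B_j=\bigl(I-(1-\varsigma s)ee^T\bigr)P_j .
\]
The matrix $B_{J+1}$ collects the remaining linear maps.

The map $G_j$ applies $P_j$ and then changes a single coordinate by \eqref{eq:split}. Suppose that two inputs of this coordinate differ by $\Delta$. The values of $t_j\psi_j$ then differ by $\kappa\Delta$ for some $\kappa\in[0,t_j]$, and the outputs differ by $\varsigma(s-\kappa)\Delta$. Since $|s-\kappa|\le1$, the map $G_j$ is 1-Lipschitz. If $t_j\le1/2$, then $|s-\kappa|\le\max(1-\kappa,\kappa)=1-\kappa$. Therefore,
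\[
(s-\kappa)^2\Delta^2\le(1-\kappa)\Delta^2\le\Delta^2-(\kappa\Delta)^2/t_j ,
\]
which gives \eqref{eq:diss}. We only used that $\psi_j\in\Psi$, $s\in[0,1]$, and $s-t_j\ge-1$, and the case $t_j=0$ is trivial. This proves the last claim.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:prune}}\label{app:prune}

Let $\eta=\varepsilon^2/4$. Independently for each $j$ with $t_j<\eta$, set $\tilde t_j=\eta$ with probability $t_j/\eta$, and $\tilde t_j=0$ otherwise. For the other indices, set $\tilde t_j=t_j$. Replacing $t_j$ by $\tilde t_j$ in \eqref{eq:split} gives a random 1-Lip network $\tilde\theta$ with the same linear layers and the same signals for the input $0$. Its expected number of nonaffine neurons is at most $\Omega(\theta)/\eta$. The second-order total variation of neuron $j$ is multiplied by $\tilde t_j/t_j$, so that $\E\,\TV(\tilde\theta)=\TV(\theta)$.

Fix $x$, let $\tilde z_j$ be the states of $\tilde\theta$, and put $g_j=\psi_j(\ip{w_j}{\tilde z_{j-1}})$. Then
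\[
\tilde z_j-z_j=G_j(\tilde z_{j-1})-G_j(z_{j-1})-(\tilde t_j-t_j)g_ju_j .
\]
The variable $\tilde t_j$ is independent of $\tilde z_{j-1}$ and has mean $t_j$. Its variance is at most $\eta\,\E\tilde t_j$ if $t_j<\eta$, and zero otherwise. Since $G_j$ is 1-Lipschitz, induction gives
\[
\E\|\tilde z_J-z_J\|^2\le\eta\,\E\sum_{j:\,t_j<\eta}\tilde t_jg_j^2\le\eta ,
\]
where the last step is \eqref{eq:energy} for $\tilde\theta$. Hence, $\E\|f_{\tilde\theta}-f_\theta\|^2_{L_2(\mu)}\le\eta$. By Markov's inequality, each of the three quantities exceeds four times the bound on its mean with probability at most $1/4$. Some outcome therefore satisfies all three claims.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following standard facts. For the first three, see \citet[Chapters~4, 7, and~8]{V18}. For the last, see \citet[Lemma~A.5]{BFT17}.
\begin{enumerate}
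\item[(F1)] A ball of radius $R$ in an $n$-dimensional Euclidean space has a $\delta$-net with at most $(1+2R/\delta)^n$ points. The unit sphere has a $\frac12$-net with at most $5^n$ points, and every linear map $U$ satisfies $\|U\|\le2\max_c\|Uc\|$, where $c$ runs over this net.
\item[(F2)] (Sudakov) For a linear map $A$ between Euclidean spaces, the image of the unit ball has a $\delta$-net with at most $\exp(C\|A\|_F^2/\delta^2)$ points. Here, $\|\cdot\|_F$ is the Hilbert--Schmidt norm.
\item[(F3)] For $\delta\le1$, the 1-Lipschitz functions on $[-1,1]$ that vanish at $0$ have a uniform $\delta$-net with at most $e^{C/\delta}$ points.
\item[(F4)] (Dudley) If the functions in $\F$ are bounded by $3$, then
\[
\E\sup_{f\in\F}\Bigl|\frac1M\sum_m\xi_mf(x_m)\Bigr|\le\frac{C}{\sqrt M}\Bigl(1+\int_{1/\sqrt M}^1\sqrt{\log\mathcal N(\F,\varepsilon)}\,\mathrm d\varepsilon\Bigr).
\]
\end{enumerate}
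The functions in $\F_\tau$ are bounded by $2$. Thus, \eqref{eq:rad} is trivial for $\tau>\sqrt M$, and it follows from \eqref{eq:entropy} and (F4) otherwise.

To prove \eqref{eq:entropy}, we replace $\tau$ by $\tau+N$ and so assume that $\tau\ge\max(N,2)$. Fix the sample, and regard scalar functions as elements of $H=(\R^M,\|\cdot\|_M)$. For a parameter $\eta\in(0,1/6]$ to be chosen at the end, put
\[
K=\bigl\lceil\log_2\sqrt{\tau/\eta}\,\bigr\rceil,\qquad \delta_k=2^{-k}/\sqrt\tau\quad(0\le k\le K),\qquad \delta_{\mathrm{out}}=\sqrt{\eta/\tau}.
\]
Then $\tau\delta_K\le\sqrt\eta$ and $\delta_K\le\delta_{\mathrm{out}}\le\delta_0$.

Let $\Psi_1$ consist of the $\psi\in\Psi$ that are constant on $(-\infty,-1]$ and on $[1,\infty)$. In \eqref{eq:normal}, we have $|\ip{w_j}{z_{j-1}}|\le\|x\|\le1$. By the last claim of Proposition~\ref{prop:normal}, we may therefore assume that all $\psi_j\in\Psi_1$.

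\paragraph{Dictionaries and Nets:}
A \emph{dictionary} consists of a list $\phi=(\phi_1,\dots,\phi_n)$ of \emph{features} in $H$ and a subspace $V\subset\R^n$. Each feature is marked as \emph{sampled} or \emph{exact}, and $V$ contains the coordinate vectors of all exact features. Let $P$ be the orthogonal projector onto $V^\perp$. To a dictionary, we associate the bounded sets
\begin{align*}
\mathcal A&=\Bigl\{\ip{w}{\cdot}+\sum_{i=1}^nc_i\phi_i:\ \|w\|\le1,\ \|c\|_\infty\le2,\ \|Pc\|\le\eta^{-1/2}\Bigr\},\\
\mathcal G&=\{\psi\circ a:\ \psi\in\Psi_1,\ a\in\mathcal A\}.
\end{align*}
For every dictionary, we fix a $\delta_k$-net of $\mathcal G$ for each $k$, a $\delta_{\mathrm{out}}$-net of $\mathcal A$, and a $\frac12$-net of the unit sphere of $V^\perp$. Each net is a subset of the set that it covers and has minimal size. These choices do not depend on any network.

\paragraph{The Random Simulation:}
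Take a network in $\F_\tau$, in the form \eqref{eq:normal}. We maintain a dictionary and a simulated state
\[
\tilde z(x)=Tx+U\phi(x),
\]
where $\|T\|\le1$ and the columns of $U$ have norm at most $2$. Initially, $T=I$ and there are no features. When a feature is appended, the vectors in $V$ are padded with a zero. Step $j=1,\dots,J$ has three parts.
\begin{enumerate}
\item \emph{Absorb.} While $\|UP\|>\eta^{-1/2}$, use (F1) to choose $c$ in the net of the sphere of $V^\perp$ with $\|Uc\|>\eta^{-1/2}/2$, and replace $V$ by $V\oplus\R c$. The loop ends because $\dim V$ grows. Afterwards, $\ip{w}{\tilde z}\in\mathcal A$ whenever $\|w\|\le1$, with coefficient vector $U^Tw$.

\item \emph{Approximate.} The response $g_j=\psi_j(\ip{w_j}{\tilde z})$ lies in $\mathcal G$. Let $g_j^k$ be a nearest point in the $\delta_k$-net. Put $d_j^0=g_j^0$, and $d_j^k=g_j^k-g_j^{k-1}$ for $1\le k\le K$.

\item \emph{Update.} Replace $(T,U)$ by $(B_jT,B_jU)$. Let $I_j=\{0,\dots,K\}$ if $j$ is soft, and $I_j=\{1,\dots,K\}$ if $j$ is hard. For each \emph{level} $k\in I_j$, draw an independent Poisson variable with mean $t_j4^{-k}/\eta$. Append that many copies of the sampled feature $\eta4^kd_j^k$, each with the column $-u_j$ in $U$. If $j$ is hard, also append the exact feature $d_j^0$ with the column $-t_ju_j$, and add its coordinate vector to $V$.
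\end{enumerate}
Denote the resulting state by $\tilde z_j$. After step $J$, absorb once more. The $N$ coordinates of $B_{J+1}\tilde z_J$ then lie in $\mathcal A$. Rounding each of them to the $\delta_{\mathrm{out}}$-net defines the \emph{output} $\hat f$. Since $N\le\tau$, we have that
\begin{equation}\label{eq:round}
\|\hat f-B_{J+1}\tilde z_J\|_M\le\sqrt\eta .
\end{equation}

\paragraph{The Simulation Is Accurate:}
The increments $d_j^k$ sum to $g_j^K$, and the variance of a Poisson variable equals its mean. Hence,
\[
\tilde z_j=B_j\tilde z_{j-1}-(t_jg_j^K+\zeta_j)u_j,
\]
where $\zeta_j\in H$ is centered given the earlier draws, and
\[
v_j:=\E\|\zeta_j\|_M^2=\eta t_j\sum_{k\in I_j}4^k\,\E\|d_j^k\|_M^2 .
\]
Note that $v_j$ is also the expected sum of the squared norms of the sampled features appended in step $j$.

Let $h_j=\psi_j(\ip{w_j}{z_{j-1}})$ be the true response. Put $D_j=t_j\E\|g_j-h_j\|_M^2$ if $j$ is soft, and $D_j=0$ if $j$ is hard. For $k\ge1$, we have $\|d_j^k\|_M\le3\delta_k$, so that level $k$ contributes at most $9\eta t_j/\tau$ to $v_j$. Level $0$ occurs only for soft $j$, and
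\[
\|d_j^0\|_M^2\le3\bigl(\delta_0^2+\|g_j-h_j\|_M^2+\|h_j\|_M^2\bigr).
\]
With $\sum_jt_j\le\tau$ and \eqref{eq:energy}, we obtain numbers $\beta_j\ge0$ such that
\begin{equation}\label{eq:var}
v_j\le3\eta D_j+\beta_j\le\tfrac12D_j+\beta_j,\qquad\sum_j\beta_j\le(9K+6)\eta .
\end{equation}
Let $e_j=(\E\|\tilde z_j-z_j\|_M^2)^{1/2}$ and $e_*=\max_je_j$. These are finite, because the elements of $\mathcal G$ are bounded by one. We decompose
\[
\tilde z_j-z_j=\bigl(G_j(\tilde z_{j-1})-G_j(z_{j-1})\bigr)+t_j(g_j-g_j^K)u_j-\zeta_ju_j .
\]
The first two terms are determined by the earlier draws, so they are uncorrelated with the third. Proposition~\ref{prop:normal} then gives
\[
e_j^2\le e_{j-1}^2-D_j+2t_j\delta_Ke_{j-1}+t_j^2\delta_K^2+v_j .
\]
We sum these inequalities and use $e_0=0$, \eqref{eq:var}, and $\tau\delta_K\le\sqrt\eta$. For every $j$, this yields
\[
e_j^2+\tfrac12\sum_{i\le j}D_i\le2\sqrt\eta\,e_*+(9K+7)\eta\le\tfrac12e_*^2+9(K+1)\eta .
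\]
It follows in turn that
\[
e_*^2\le18(K+1)\eta,\qquad\sum_jD_j\le36(K+1)\eta,\qquad\sum_jv_j\le27(K+1)\eta .
\]
Let $S$ be the final set of indices of sampled features, and let $k_i$ be the level of $i\in S$. The Poisson means give $\E|S|\le4\tau/(3\eta)$ and $\E\sum_{i\in S}4^{k_i}\le(K+1)\tau/\eta$. We apply Markov's inequality four times, with a factor of five. It shows that there is an outcome with
\begin{equation}\label{eq:err}
\|\tilde z_J-z_J\|_M^2\le90(K+1)\eta
\end{equation}
and
\begin{equation}\label{eq:good}
|S|\le\frac{7\tau}{\eta},\qquad\sum_{i\in S}\|\phi_i\|_M^2\le135(K+1)\eta,\qquad\sum_{i\in S}4^{k_i}\le\frac{5(K+1)\tau}{\eta}.
\end{equation}
We call a run \emph{good} if it satisfies \eqref{eq:good}. It remains to count the outputs of all good runs of all networks in $\F_\tau$.

\paragraph{Few Directions Are Absorbed:}
Consider the potential $\|UP\|_F^2$, which starts at zero. Multiplication by $B_j$ does not increase it. An exact feature leaves it unchanged, and a sampled feature increases it by $\|u_j\|^2\le1$. The absorption of $c$ decreases it by $\|Uc\|^2>1/(4\eta)$. A good run therefore has at most $4\eta|S|\le28\tau$ absorptions. There are at most $2\tau$ hard neurons. Throughout a good run, we thus have that
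\begin{equation}\label{eq:dim}
\dim V\le30\tau,\qquad n\le9\tau/\eta .
\end{equation}

\paragraph{The Nets Are Small:}
Consider a dictionary that occurs in a good run, and let $\delta\in[\delta_K,\delta_0]$. Splitting $c=Pc+(c-Pc)$ shows that $\mathcal A\subset\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
\begin{align*}
\mathcal E_1&=\{\ip{w}{\cdot}:\ \|w\|\le1\},\\
\mathcal E_2&=\bigl\{\textstyle\sum_ic_i\phi_i:\ c\in V^\perp,\ \|c\|\le\eta^{-1/2}\bigr\},\\
\mathcal E_3&=\bigl\{\textstyle\sum_ic_i\phi_i:\ c\in V,\ \|c\|\le2\sqrt n\bigr\}.
\end{align*}
The set $\mathcal E_1$ is the image of a unit ball under a map with squared Hilbert--Schmidt norm $\frac1M\sum_m\|x_m\|^2\le1$. The vectors in $V^\perp$ vanish on the exact coordinates. For $\mathcal E_2$, the corresponding quantity is therefore at most $\eta^{-1}\sum_{i\in S}\|\phi_i\|_M^2\le CK$. By (F2), both sets have $\delta/12$-nets with at most $\exp(CK/\delta^2)$ points.

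Exact features have norm at most one. By \eqref{eq:good} and \eqref{eq:dim}, the set $\mathcal E_3$ lies in a ball of radius $e^{CK}$ in a space of dimension at most $30\tau$. Since $1/\delta\le e^{CK}$ and $\tau\le1/\delta^2$, (F1) gives a $\delta/12$-net with at most $\exp(CK\tau)\le\exp(CK/\delta^2)$ points.

Thus, $\mathcal A$ is covered by $\exp(CK/\delta^2)$ balls of radius $\delta/4$. For $\psi,\bar\psi\in\Psi_1$, we have $\|\psi\circ a-\bar\psi\circ\bar a\|_M\le\|\psi-\bar\psi\|_\infty+\|a-\bar a\|_M$. By (F3), $\mathcal G$ is then covered by $\exp(CK/\delta^2)$ balls of radius $\delta/2$. Moving the centers into the sets at most doubles the radius. Hence,
\begin{equation}\label{eq:nets}
\text{the minimal $\delta$-nets of $\mathcal A$ and $\mathcal G$ have at most }\exp(CK/\delta^2)\text{ points.}
\end{equation}

\paragraph{Counting the Outputs:}
The \emph{record} of a run lists the following entries in chronological order.
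\begin{itemize}
\item For each absorption, it lists the chosen point of the net.
\item For each feature, it lists the type (its level, or ``exact''), a flag that says whether it is the first feature of its step, and the one or two net points that define it.
\item For each coordinate of $\hat f$, it lists the chosen point of the net.
\end{itemize}
The nets used for a feature belong to the dictionary just before the first feature of its step, and the flags identify this moment. The features $\eta4^kd_j^k$ and $d_j^0$ are determined by their types and net points. By induction, every initial part of the record determines the current dictionary, with no knowledge of the network, $T$, or $U$. The full record determines $\hat f$.

The \emph{pattern} of a record is what remains when the net points are deleted. A good run has at most $C\tau/\eta$ entries, and each entry of the pattern takes at most $2K+6$ values. There are thus at most $\exp(CK\tau/\eta)$ patterns. Fix one of them. The table bounds the logarithm of the number of choices for an entry, given the preceding entries. It follows from (F1), \eqref{eq:good}, \eqref{eq:dim}, and \eqref{eq:nets}.
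\[
\begin{array}{l|c|c}
\text{Entry}&\text{Per entry}&\text{All entries of this kind}\\\hline
\text{absorption}&C\tau/\eta&C\tau^2/\eta\\
\text{sampled feature }i&CK\tau4^{k_i}&CK^2\tau^2/\eta\\
\text{exact feature}&CK\tau&CK\tau^2\\
\text{output coordinate}&CK\tau/\eta&CK\tau^2/\eta
\end{array}
\]
Good runs therefore have at most $\exp(CK^2\tau^2/\eta)$ different outputs. By \eqref{eq:round} and \eqref{eq:err}, for each $f\in\F_\tau$ one of these outputs is within $11\sqrt{(K+1)\eta}$ of $f-f(0)$.

Choose $\eta=c_0\varepsilon^2/\log(2\tau/\varepsilon)$ with a small universal constant $c_0>0$. This distance is then at most $\varepsilon/2$, and $K\le C\log(2\tau/\varepsilon)$. Finally, the vectors $f(0)$ have an $\varepsilon/2$-net with at most $(5/\varepsilon)^N$ points. This proves \eqref{eq:entropy}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:train}}\label{app:train}

For an integer $i\ge0$, the losses of the networks in $\F_{2^i}$ take values in $[0,3]$. Since $E(y,\cdot)$ is 1-Lipschitz, their covering numbers obey \eqref{eq:entropy}. We apply symmetrization, (F4), and the bounded-differences inequality. With probability at least $1-2^{-i-1}\alpha$, they give
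\[
\sup_{f_\theta\in\F_{2^i}}|\mathcal L(\theta)-\mathcal L_M(\theta)|\le C\,\frac{(2^i+N)\log^{5/2}(2M)}{\sqrt M}+3\sqrt{\frac{\log(2^{i+1}/\alpha)}{2M}},
\]
where the case $2^i+N>\sqrt M$ is trivial. Take a union bound over $i$. For a given $\theta$, use the least $i$ with $2^i\ge\Omega(\theta)$. Then $\sqrt{i+1}\le2^i\le2(\Omega(\theta)+N)$, and \eqref{eq:gap} follows.

Since $\kappa_M\Omega\le(\lambda/M)\TV$, we get for all $\theta\in\Theta$ that
\begin{align*}
\mathcal L(\hat\theta)&\le\mathcal L_M(\hat\theta)+\tfrac\lambda M\TV(\hat\theta)+r_M
\le\mathcal L_M(\theta)+\tfrac\lambda M\TV(\theta)+r_M\\
&\le\mathcal L(\theta)+\tfrac{2\lambda}M\TV(\theta)+2r_M .\tag*{$\blacksquare$}
\end{align*}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We store a table of about $\tau^2$ bits, with each row encoded as a codeword in the first weight matrix. The two hidden layers then decode a requested entry.

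Let $r=\lceil\sqrt{\log\tau/\log\log\tau}\,\rceil$, and let $q$ be the largest power of two such that $Q=q^r\le\tau/(20\log\tau)$. For large $\tau$, we have $r\ge2$, $q\ge4$, and
\begin{equation}\label{eq:param}
q,\ (2r)^r,\ \tau/Q\ \le\ e^{C\sqrt{\log\tau\log\log\tau}} .
\end{equation}
Let $Z=\mathbb F_q^r$, and let $\chi_\nu$ be its $Q$ additive characters, which take the values $\pm1$. The matrix $F=(\chi_\nu(z)/\sqrt Q)_{\nu,z}$ is orthogonal. Let $\mathcal D$ be the set of one-dimensional $\mathbb F_q$-subspaces of $Z$. The sets $D\setminus\{0\}$, $D\in\mathcal D$, are disjoint, and $|\mathcal D|=(Q-1)/(q-1)\in[Q/q,Q/3]$.

\paragraph{Encoding:}
Choose $Y_0\subset\mathbb F_q$ with $\lfloor(q-2)/r\rfloor+1\ge(q-1)/r$ elements. Then $Y=Y_0^r$ has at least $Q/(2r)^r$ elements. A \emph{table} is an array of bits $\beta_{i,p}$ with $1\le i\le Q$ and $p\in Y$.

Tensor-product interpolation gives polynomials $\Pi_i$ of total degree at most $q-2$ with $\Pi_i(p)=\beta_{i,p}$ on $Y$. Put $c_i=\pi\circ\Pi_i$, where $\pi\colon\mathbb F_q\to\mathbb F_2$ is additive with $\pi(1)=1$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Therefore,
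\begin{equation}\label{eq:line}
\beta_{i,p}\equiv\sum_{z\in D\setminus\{0\}}c_i(p+z)\pmod 2\qquad\text{for every }D\in\mathcal D .
\end{equation}

Draw independent uniform bits $\mu_i(z)$. Let $\Sigma$ be the $Q\times Q$ matrix with columns $v_i=(-1)^{c_i+\mu_i}$. For each table, its entries are independent uniform signs. Let $b=C\sqrt{\log Q}\ge1$. The norm bound for sign matrices \citep[Theorem~4.4.5]{V18} and Hoeffding's inequality show that, with probability at least $3/4$,
\begin{equation}\label{eq:flat}
\|\Sigma\|\le b\sqrt Q,\qquad\max_i\|Fv_i\|_\infty\le b .
\end{equation}
By averaging, we can fix $\mu$ such that \eqref{eq:flat} holds for at least $3/4$ of all tables.

Let $m_{i,p}(D)\in\{0,1\}$ be the parity of $\sum_{z\in D\setminus\{0\}}\mu_i(p+z)$. With the coordinate vectors $e_i$ of $\R^Q$, define the inputs
\[
x_{i,p}=\frac1{\sqrt{3Q}}\Bigl(\sqrt Q\,e_i,\ (\chi_\nu(p))_\nu,\ (m_{i,p}(D))_D\Bigr).
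\]
They do not depend on the table, and $\|x_{i,p}\|^2\le7/9$.

\paragraph{Decoding:}
Take a table that satisfies \eqref{eq:flat}, and consider the input $x_{i,p}$. Write $a=Fv_i/b\in[-1,1]^Q$. This vector is the image of $\sqrt Q\,e_i$ under $F\Sigma/(b\sqrt Q)$, a matrix of norm at most one.

The first hidden layer applies the ReLU to $\pm(a_\nu+\chi_\nu(p))$ and to $m_{i,p}(D)$. Its weight matrix has norm at most $2\sqrt{3Q}$. The two outputs with index $\nu$ sum to
\[
|a_\nu+\chi_\nu(p)|=1+\chi_\nu(p)a_\nu .
\]
Subtracting one and applying $bF^T$ gives the translate $z\mapsto v_i(p+z)$. Hence, the integers
\[
k_D=\frac12\Bigl(q-1-\sum_{z\in D\setminus\{0\}}v_i(p+z)\Bigr)+m_{i,p}(D)\in\{0,\dots,q\}
\]
are an affine function of the first hidden layer. Its linear part has norm at most $(b^2(q-1)/2+1)^{1/2}\le b\sqrt q$. By \eqref{eq:line}, every $k_D$ has parity $\beta_{i,p}$.

The second hidden layer computes $\ReLU(k_D-l)$ for $D\in\mathcal D$ and $0\le l<q$. Its weight matrix has norm at most $bq$. The output is
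\[
\frac1{|\mathcal D|}\sum_{D\in\mathcal D}\Bigl(\ReLU(k_D)+2\sum_{l=1}^{q-1}(-1)^l\ReLU(k_D-l)\Bigr)=\beta_{i,p},
\]
and the output weights have norm at most $2\sqrt{q/|\mathcal D|}\le2q/\sqrt Q$.

The product of the three bounds is at most $7bq^2$. Let $\gamma=1/(14bq^2)$. By homogeneity of the ReLU, we can rescale the layers and shift the output to obtain a 1-Lip network with
\[
f(x_{i,p})=\gamma\,(2\beta_{i,p}-1).
\]
It has $2Q+(q+1)|\mathcal D|\le4Q\le\tau$ ReLU neurons, so that $\TV(\theta)\le\tau$.

\paragraph{Nearly Affine Neurons:}
On the inputs $x_{i,p}$, each hidden layer has at most $3Q$ pre-activations, all of modulus at most $q$. Replace every ReLU by $s\mapsto\max(s,Q^{-5}s)$. Since all layers are 1-Lipschitz, the output changes by at most $2Q^{-5}q\sqrt{3Q}$, which is at most $\gamma/2$ for large $\tau$.

The new activation function is the $n$-fold composition of $s\mapsto\max(s,Q^{-5/n}s)$, which we implement by $n$ layers joined by identity weights. Each neuron then has $\TV\le5\log Q/n$, which is at most $t$ for large $n$. The total is at most $20Q\log Q\le\tau$. In both versions of the network, $|f(0)|\le\sqrt{7/9}+3\gamma/2\le1$, and $f(x_{i,p})$ has the sign of $2\beta_{i,p}-1$ with margin $\gamma/2$.

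\paragraph{From Tables to the Lower Bound:}
More than half of all tables are realized. A family of more than $2^{n-1}$ binary words of length $n$ shatters a set of at least $n/2$ coordinates, by the Sauer--Shelah lemma. Hence, there are $n_0\ge Q^2/(2(2r)^r)$ inputs on which every sign pattern is realized with margin $\gamma/2$.

Form a sample of size $M$ from $n_1=\min(n_0,M)$ of these inputs, each repeated at least $M/(2n_1)$ times. Given the signs $\xi_m$, choose the sign of $f$ at each input to be that of the sum of the $\xi_m$ attached to it. By Khintchine's inequality, a sum of $k$ independent signs has mean modulus at least $\sqrt{k/2}$. Thus,
\[
\Rad_M(\F_\tau)\ge\frac{\gamma}{2}\cdot\frac{n_1}{M}\sqrt{\frac{M}{4n_1}}=\frac\gamma4\min\Bigl(1,\sqrt{\frac{n_0}{M}}\Bigr).
\]
Together with \eqref{eq:param}, this gives \eqref{eq:lower} for both families of networks.\hfill$\blacksquare$

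\end{document}
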